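# A One-Pass Proof of Linear Convergence for Sequential Minimal Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

She and Schmidt showed that random block coordinate descent, under linear equality constraints, bounds and the proximal-PL inequality, converges at the rate $(1-\mu/(|B|L))^k$. We give a short, self-contained proof with the same constant, for any number of constraints and the same families of blocks. It replaces the conformal realization theorem, the superadditivity lemma and the regrouping step by one pass through the blocks and a telescoping sum. We also prove their support vector identification result by counting the variables at a bound.

## 1 Motivation

Sequential minimal optimization (SMO) [12] trains a support vector machine (SVM) by changing two dual variables at a time, which preserves the equality constraint created by an unregularized bias. She and Schmidt [15] proved a linear rate for randomized SMO, and more generally for block methods with linearly coupled constraints. The difficulty is to show that the blocks together offer as much progress as a full projected-gradient step. We do this by walking back from the full step to the current point, visiting each block once and undoing as much of the step as that block allows.

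## 2 Problem Definition

We minimize $f$ over the nonempty set
$$\mathcal X=\{x\in\mathbb R^n \mid l\le x\le u,\ Ax=h\},$$
where $A$ is $m\times n$ and the bounds may be infinite. The gradient of $f$ is $L$-Lipschitz and the optimal value $f^*$ is finite. Convexity is not assumed. With
$$q_x(d)=\langle\nabla f(x),d\rangle+\frac L2\|d\|^2,$$
the proximal-PL inequality [5], which we assume for some $\mu>0$, reads
$$\min_{y\in\mathcal X}q_x(y-x)\le-\frac{\mu}{L}\,(f(x)-f^*)\qquad\text{for all }x\in\mathcal X. \tag{1}$$

## 3 Block Coordinate Descent for Linearly Coupled Constraints

The method works with a nonempty family $B$ of blocks $b\subseteq\{1,\dots,n\}$. As in [15], we assume that **the support of every elementary vector of $\mathrm{null}(A)$ is contained in some block**.

**Definition 1.** *A vector $w$ is conformal to $r$ if every nonzero $w_i$ has the same sign as $r_i$. A nonzero $w\in\mathrm{null}(A)$ is elementary if no nonzero vector of $\mathrm{null}(A)$ conformal to $w$ has smaller support.*

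**Definition 2.** *Write $w\sqsubseteq r$ if each $w_i$ lies between $0$ and $r_i$, endpoints included.*

Both relations are transitive. If $w\sqsubseteq r$ then $w_i(r_i-w_i)\ge0$ for every $i$, and
$$r-w\sqsubseteq r,\qquad \|w\|^2+\|r-w\|^2\le\|r\|^2. \tag{2}$$

Earlier analyses start from Rockafellar's theorem that every null vector is a sum of elementary vectors conformal to it [14]. Tseng and Yun [16] combined this with a superadditivity lemma to analyze greedy selection, and Necoara and Patrascu [9] did so for random selection. She and Schmidt [15] weakened the strong convexity used in [9] to (1). The later analysis of the Gauss-Southwell-q (GS-q) rule with bounds by Ramesh et al. [13] also uses conformal realizations. The other arguments we know either have no bound constraints, as in [10], or certify only one good block, as in [6], which does not give the constant above.

### 3.1 Block Selection and Updates

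The feasible steps on a block, and the best value of $q_x$ among them, are
$$D_b(x)=\{d\mid x+d\in\mathcal X,\ \mathrm{supp}(d)\subseteq b\},\qquad \delta_b(x)=\min_{d\in D_b(x)}q_x(d).$$
Starting from $x^0\in\mathcal X$, iteration $k$ draws $b^k$ uniformly from $B$, independently of the past, and sets
$$x^{k+1}=x^k+d^k,\qquad d^k\in\operatorname*{arg\,min}_{d\in D_{b^k}(x^k)}\phi_k(d),\qquad \phi_k(d)=\langle\nabla f(x^k),d\rangle+\tfrac12d^\top H^kd. \tag{3}$$
Here $H^k\preceq L\mathbb I$, and the model is an upper bound at the step taken:
$$f(x^{k+1})\le f(x^k)+\phi_k(d^k). \tag{4}$$
This holds for $H^k=L\mathbb I$ by the descent lemma. For quadratic $f$, as in SMO, it holds whenever $\nabla^2f\preceq H^k\preceq L\mathbb I$. The analysis in [15] begins from the same inequality, and Section 6 shows that it cannot be dropped. Our scaling of $\phi_k$ follows equations (4)–(5) of [15].

## 4 Convergence Analysis

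We first compare the block steps with an arbitrary feasible step.

**Lemma 1.** *For all $x,y\in\mathcal X$, we have $\ \sum_{b\in B}\delta_b(x)\le q_x(y-x)$.*

*Proof.* List the blocks as $b_1,\dots,b_N$ and put $r_0=y-x$. For $t=1,\dots,N$, let $r_t$ be a shortest vector in
$$C_t=\{r\in\mathrm{null}(A)\mid r\sqsubseteq r_{t-1},\ \ r=r_{t-1}\text{ outside }b_t\}.$$
This set is compact and contains $r_{t-1}$.

*The pass ends at $r_N=0$.* Otherwise, take a nonzero null vector $w$ conformal to $r_N$ with smallest support, scaled so that $w\sqsubseteq r_N$. It is elementary by Definition 1, so it is supported in some $b_t$. Since $w\sqsubseteq r_N\sqsubseteq r_t$, (2) shows that $r_t-w$ lies in $C_t$ and is shorter than $r_t$, a contradiction.

*The sum telescopes.* The null vector $v_t=r_{t-1}-r_t$ is supported in $b_t$ and satisfies $v_t\sqsubseteq r_{t-1}\sqsubseteq y-x$. So $x+v_t$ lies coordinatewise between $x$ and $y$, and $v_t\in D_{b_t}(x)$. By (2),
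$$\delta_{b_t}(x)\le q_x(v_t)\le q_x(r_{t-1})-q_x(r_t).$$
Summing over $t$ gives the claim. ∎

The rest is the standard proximal-PL argument [5]. By (3), (4) and $\phi_k\le q_{x^k}$, we have $f(x^{k+1})\le f(x^k)+\delta_{b^k}(x^k)$. Write $\mathbb E_k$ for expectation given the past. Lemma 1 and then (1) give
$$
\begin{aligned}
\mathbb E_k[f(x^{k+1})]-f^*
&\le f(x^k)-f^*+\frac1{|B|}\sum_{b\in B}\delta_b(x^k)\\
&\le f(x^k)-f^*+\frac1{|B|}\min_{y\in\mathcal X}q_{x^k}(y-x^k)\\
&\le\Big(1-\frac{\mu}{|B|L}\Big)(f(x^k)-f^*).
\end{aligned}
$$
If $f(x^0)=f^*$, all the gaps are zero. Otherwise the case $k=0$ shows that the factor is nonnegative, so we may take expectations and iterate. This proves the main result of [15], their equation (12).

**Theorem 1.** *Under the assumptions of Sections 2 and 3, for every $k\ge0$,*
$$\mathbb E[f(x^k)]-f^*\le\Big(1-\frac{\mu}{|B|L}\Big)^k\,(f(x^0)-f^*).$$

The GS-q rule, which picks the block with the smallest $\delta_b(x^k)$, satisfies the same bound deterministically, because a minimum is at most an average.

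## 5 Sequential Minimal Optimization

We now check that Theorem 1 applies to the SVM dual,
$$f(x)=\tfrac12\|Mx\|^2-\mathbf 1^\top x,\qquad \mathcal X=\{x\in[0,c]^n\mid\alpha^\top x=0\},\qquad\alpha\in\{-1,1\}^n.$$
Here $c>0$, $B$ consists of all pairs, and $M^\top M\preceq H^k\preceq L\mathbb I$. A step on $\{i,j\}$ is a multiple of $p_{ij}=\alpha_ie_i-\alpha_je_j$, where $e_i$ is the $i$th unit vector.

*The blocks.* An elementary vector $w$ has $\alpha_iw_i>0>\alpha_jw_j$ for some $i,j$. The null vector $p_{ij}$ is then conformal to $w$, so $\mathrm{supp}(w)=\{i,j\}$.

*The proximal-PL inequality.* This is known [5, 8], and we recall the argument. It uses Hoffman's bound [4]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant, depending only on the system, times the norm of the constraint violations.

Fix a solution $x^*$ and put $g=\nabla f(x^*)$. For $x\in\mathcal X$,
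$$f(x)-f^*=\langle g,x-x^*\rangle+\tfrac12\|M(x-x^*)\|^2,$$
and both terms are nonnegative. So the solution set $X^*$ is the part of $\mathcal X$ where $\langle g,x-x^*\rangle=0$ and $Mx=Mx^*$. In particular $\nabla f=g$ on $X^*$. Since $\langle g,x-x^*\rangle$ is bounded on $\mathcal X$, Hoffman's bound gives constants $\theta$ and $\kappa\ge1/L$ such that, on $\mathcal X$,
$$\mathrm{dist}(x,X^*)^2\le\theta\big(\langle g,x-x^*\rangle^2+\|M(x-x^*)\|^2\big)\le\kappa\,(f(x)-f^*).$$
Let $\bar x$ be the solution nearest to $x$ and let $s=1/(\kappa L)\le 1$. Convexity gives
$$q_x(s(\bar x-x))\le\big(-s+\tfrac12\kappa Ls^2\big)(f(x)-f^*)=-\frac{1}{2\kappa L}(f(x)-f^*).$$
Thus (1) holds with $\mu=1/(2\kappa)$, and Theorem 1 applies with $|B|=\binom n2$.

### 5.1 Support Vector Identification

She and Schmidt also sketch a proof of finite identification, by induction along the sorted values $|g_i|$. A count can replace that induction.

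**Definition 3.** *The active set of $x\in\mathcal X$ is $Z(x)=\{i\mid x_i\in\{0,c\}\}$.*

We use two of their assumptions:

1. All solutions have the same active set $Z^*$.
2. $|g_i|\ne|g_j|$ whenever $i\in Z^*$ and $j\ne i$.

**Theorem 2.** *Almost surely, for all large $k$, $Z(x^k)=Z^*$ and $x^k_i=x^*_i$ for every $i\in Z^*$. In particular $x^k$ and $x^*$ have the same support vectors.*

*Proof.* All solutions agree on $Z^*$, since otherwise the midpoint of two of them would violate assumption 1. By Theorem 1, $\sum_k(f(x^k)-f^*)$ has finite expectation, so almost surely every limit point of $(x^k)$ is a solution. By compactness, $\nabla f(x^k)\to g$ and $x_i^k\to x_i^*$ for $i\in Z^*$, and for large $k$,
$$i\in Z(x^k)\ \Longrightarrow\ i\in Z^*\text{ and }x_i^k=x_i^*. \tag{5}$$

*For large $k$, an update of $\{i,j\}$ with $i\in Z^*$ leaves $i$ or $j$ active.* If neither is active after the step $d^k=sp_{ij}$, then $s$ is an interior minimizer, so
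$$\langle\nabla f(x^k),p_{ij}\rangle+s\,p_{ij}^\top H^kp_{ij}=0.$$
The first term tends to $\alpha_ig_i-\alpha_jg_j\ne0$. The second is at most $2L|x_i^{k+1}-x_i^k|$ in absolute value, which tends to $0$. So this happens only finitely often.

*The count $|Z(x^k)|$ is eventually constant.* Let $k$ be large. If the chosen pair has an active member, that member is in $Z^*$ by (5), so the pair has an active member after the update. If both members were active, the one that is active afterwards has not moved, by (5), so the step is zero. Hence the count is eventually nondecreasing, and it is at most $n$.

*The final count is $|Z^*|$.* Call a pair *useful* at $x$ if it meets $Z^*$ and is disjoint from $Z(x)$. For large $k$, updating a useful pair increases the count. Let $\pi(x)$ be the lexicographically first useful pair, or $\{1,2\}$ if there is none. Given the past, $b^k=\pi(x^k)$ has probability $1/|B|$, so almost surely this occurs infinitely often. Once the count is constant, no useful pair can exist at such a $k$.

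Suppose that some $i$ lies in $Z^*\setminus Z(x^k)$ at such a $k$. Then $x_i^k\ne x_i^*$, and $\alpha^\top(x^k-x^*)=0$ gives a $j\ne i$ with $x_j^k\ne x_j^*$. By (5), $j\notin Z(x^k)$, so $\{i,j\}$ is useful, a contradiction. The final count is therefore $|Z^*|$, and (5) completes the proof. ∎

The observation that steps near a solution must end at a bound comes from [11, 15], and is also used by Cristofari [1] for an almost cyclic method. The count does not require any variable to be inactive at the solution.

## 6 Discussion

**What is simpler.** Written out in full, the established proof of Lemma 1 [9, 15, 16] has four stages:

1. A ratio test removes a coordinate from the support of a null vector.
2. An induction on support size builds a conformal realization from that test. See [7, Lemma 2 and Theorem 3] for a short account of these two stages.
3. The elementary vectors are assigned to blocks and merged, so that no block is counted twice.
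4. A superadditivity lemma is applied to the resulting sum.

In our proof, choosing a shortest vector replaces stages 1 and 2. Stage 3 does not arise, since each block is visited once. Stage 4 reduces to the two-term inequality (2), which also shows that the pass ends at zero.

The pieces $v_t$ do form a conformal sum, indexed by blocks, so the underlying geometry is still Rockafellar's. The order $\sqsubseteq$ is standard in the theory of Graver bases [3], and removing maximal sign-compatible pieces is familiar from flow decomposition [2]. Our contribution is to organize the argument as a single pass over the blocks, which we have not seen elsewhere.

**Why (4) is needed.** For non-quadratic $f$, the pointwise condition $\nabla^2f(x^k)\preceq H^k$ stated in [15] has to be read as the upper bound (4) that their proof uses. Consider
$$f(x)=\sqrt{1+x_1^2}+\sqrt{1+x_2^2}\quad\text{on}\quad\{x\in[-1,1]^2\mid x_1+x_2=0\},$$
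with $L=1$ and the single block $\{1,2\}$. This $f$ is strongly convex on the feasible set, so (1) holds. Yet with $H^k=\nabla^2f(x^k)$ and $x^0=(1,-1)$, the iterates alternate between $(1,-1)$ and $(-1,1)$.
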